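\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Undoing Confounded Decisions in Off-policy Policy Evaluation:\\
A Sharp Threshold and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logged episodes often begin with a few decisions made by an expert who has unrecorded information, and continue under a protocol that uses recorded data alone. Sensitivity analyses for off-policy policy evaluation (OPE) in this setting postulate a bound on the confounding and return an interval that does not shrink with more data. We show that the later decisions can remove the confounding altogether. Suppose the hidden state, which may lie in an arbitrary space, is a time-homogeneous jump process with rate at most $\lambda$ per decision interval. If $\lambda<\pi$, policy values are point identified under confounding of any strength, without proxies or instruments. If $\lambda\ge\pi$, there are instances where unlimited follow-up does not shorten the sensitivity interval at all. Below the threshold, the minimax rate from $n$ episodes is $n^{-\beta/2+o(1)}$, where $\beta$ is a harmonic measure determined by $\lambda$ and the overlap. The exponent is the same for every fixed number of confounded decisions. With boundedly many hidden states, the rate $n^{-1/2}$ is attainable for every $\lambda$. Finally, if the expert follows a stationary rule, one unconfounded decision in every $m$ suffices for identification when the hidden state changes with probability at most $1/(10m)$ per step. This order is optimal.
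\end{abstract}

\section{Introduction}

Records of past treatment, pricing and recommendation decisions are plentiful, while experiments with new decision rules can be costly or unsafe. Off-policy policy evaluation tries to learn the value of a new policy from the records alone. Its usual justification is sequential ignorability \cite{Robins}, which fails as soon as a decision maker acts on relevant information that was not written down.

Namkoong, Keramati, Yadlowsky and Brunskill \cite{NKYB} observed that this failure is often concentrated in time: an expert makes an initial call, and a protocol takes over. They bounded the value of a policy by assuming that hidden information changes the odds of the one confounded decision by at most a factor $\Gamma$, and they asked about several confounded decisions. In such an analysis the user must supply $\Gamma$, and the interval keeps a positive width at every sample size. The unconfounded decisions are only a nuisance to be reweighted.

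In this paper we use the unconfounded decisions to \emph{undo} the confounded ones. The effect of an action on the hidden state is a linear operator. When that operator is the same at every step, its inverse can often be written as a signed combination of its powers, and the powers are observed whenever the protocol repeats the action. Inverting each subject's own first action returns the population to its initial distribution, whatever rule assigned that action. We determine when this is possible and what it costs.

\begin{enumerate}
\item \emph{A sharp threshold} (Theorems \ref{thm:single} and \ref{thm:handful}). A bound on the speed of the hidden state defines a compact set $K\subset\mathbb{C}$. The value is identified throughout the model if and only if $0\notin K$. For continuous-time dynamics this means a jump rate below $\pi$. For discrete-time dynamics it means a probability of change below $1/2$.
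\item \emph{The minimax exponent} (Theorem \ref{thm:rate}). Below the threshold the optimal error is $n^{-\beta/2+o(1)}$, where $\beta$ is the probability that a planar Brownian motion escapes a disk before hitting $K$. Any fixed number of arbitrarily confounded decisions has the same exponent as one slightly confounded decision.
\item \emph{Finitely many hidden states} (Theorem \ref{thm:finite}). If the eigenvalues of the transition matrices are bounded away from zero, the parametric rate holds uniformly, with no observability or separation condition.
\item \emph{Almost all decisions confounded} (Theorem \ref{thm:periodic}). For a stationary expert, it is enough that unconfounded decisions recur a constant factor more often than the hidden state changes.
\end{enumerate}

\subsection{Motivating example: the first antibiotic decision}

In the sepsis scenario of \cite{NKYB}, a physician decides at admission whether to give antibiotics, partly on the basis of unrecorded comorbidities. Later care follows a protocol with some randomness. We want the value of a new policy started at admission.

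Importance sampling identifies a different quantity $\theta_j$: the value of accepting the physician's choice, continuing it for $j$ more steps, and only then starting the new policy. Thus $\theta_j$ corresponds to $j+1$ steps of the physician's choice, and our target corresponds to zero steps. Suppose the patient's underlying condition changes with probability at most $0.1$ per step, and returns lie in $[-1,1]$. Our results show that
\[
\tfrac{2}{0.9}\,\theta_0-\tfrac{1}{0.81}\,\theta_1
\]
is within $1/81$ of the target, and that a combination of $L$ terms is within $9^{-L}$. The physician may know the underlying condition exactly, and the recorded vital signs need not reveal it.

\section{Related Work}

Sensitivity analysis for one decision has a long history \cite{Manski,Rosenbaum,Yadlowsky}, and \cite{NKYB} carried it to one confounded decision within a sequence. Later work treats confounding at every step, either with restrictions on the confounder's memory \cite{KallusZhou,BrunsSmith,BrunsSmithZhou,Alvarez} or in general longitudinal models \cite{Tan}. Several of these bounds are sharp in their models, so further progress needs information of a different kind. We limit the speed of the hidden state and leave its influence on decisions free.

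Proximal methods obtain point identification in partially observed processes \cite{Tennenholtz,NairJiang,BennettKallus,Shi,Miao}. They allow every decision to be confounded, but need proxies satisfying rank, completeness or bridge-function conditions. For instance, \cite{Tennenholtz,NairJiang} use an observation preceding the first step and moment matrices whose rank equals the number of hidden states. Kausik et al.\ \cite{Kausik} estimate values consistently under a fixed, finitely valued confounder, given mixing and separation. Our hidden state may evolve, be infinite dimensional, and be impossible to recover. In exchange we need some unconfounded decisions. To our knowledge, neither the threshold nor the minimax exponent was known.

Our techniques have precedents elsewhere. Amplifying a disturbance and extrapolating it to zero underlies simulation-extrapolation \cite{SIMEX} and zero-noise extrapolation \cite{Temme}. The constant $\pi$ reflects aliasing, as in Carlson's theorem \cite{Boas}, and both $\pi$ and $1/2$ occur in conditions for a Markov matrix to have a unique generator \cite{Cuthbert,Israel}. Our lower bound follows the duality between linear estimators and two-point tests \cite{Donoho,PW}, which was combined with complex analysis in population recovery \cite{MoitraSaks,PSW}. Harmonic measure is the classical exponent of analytic continuation \cite{Trefethen}. We also use Smolyak's truncation \cite{Smolyak} and the viewpoint of observable operators \cite{Jaeger}.

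\section{Formulation}

We work in a time-homogeneous partially observed Markov decision process. The action set $\A$ is finite and all other spaces are standard Borel. The hidden state starts at $X_1\sim\mu$. At step $t$, an observation $S_t\sim O(\cdot\mid X_t)$ is drawn, an action $A_t$ is taken, and the reward and next state are drawn as $(R_t,X_{t+1})\sim P(\cdot\mid X_t,A_t)$. Each draw is independent of the past given the displayed arguments. We call $(\mu,O,P)$, together with the hidden state space, the \emph{environment}. All of it is unknown. The observed history $H_t$ consists of $S_{1:t}$, $A_{1:t-1}$ and $R_{1:t-1}$. We write
\[
(P_af)(x)=\int f(x')\,P(dy,dx'\mid x,a)
\]
for the transition operator of action $a$. Operators act on bounded measurable functions, and $\norm{\cdot}$ is the operator norm for the supremum norm.

The evaluation policy $\bar\pi=(\bar\pi_t)_{t\le T}$ uses only the observed history. Its return $Y\in[-1,1]$ is a known function of the $T$ observed steps, such as a normalized discounted sum of rewards. Let $v(x)$ be its expected return from hidden state $x$. The target is $V=\E[v(X_1)]$. An unadorned $\pi$ always denotes $3.14\ldots$

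\begin{assumption}\label{as:behavior}
For $t\le k$, an \emph{expert} chooses $A_t$ from a set $\A_0\subseteq\A$ by an arbitrary randomized rule depending on all past and present variables, hidden or observed. For $t>k$, the conditional law of $A_t$ given these variables is a \emph{protocol} $\pi_t(\cdot\mid H_t)$.
\end{assumption}

We need not know which of the first $k$ decisions are actually confounded. Our lower bounds will also respect the model of \cite{NKYB,Rosenbaum}, in which only $A_1$ is confounded, through a variable $U$ with
\begin{equation}\label{eq:gamma}
\frac{\Pr(A_1=a\mid H_1,U=u)\,\Pr(A_1=a'\mid H_1,U=u')}{\Pr(A_1=a'\mid H_1,U=u)\,\Pr(A_1=a\mid H_1,U=u')}\le\Gamma
\qquad(a,a'\in\A_0).
\end{equation}
Our positive results do not assume \eqref{eq:gamma}.

Time-homogeneity alone is no restriction, since the hidden state could contain a clock and all potential outcomes. The substantive assumption limits how often the hidden state is updated. Let $\varphi(z)=\sum_{l\ge0}\varphi_lz^l$ be a known, nonconstant probability generating function with finite mean.

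\begin{assumption}\label{as:speed}
For each $a\in\A_0$ there is a Markov kernel $Q_a$ with $P_a=\sum_l\varphi_lQ_a^l$.
\end{assumption}

The kernels $Q_a$ are arbitrary and unknown, and actions outside $\A_0$ are unrestricted. There are three main cases.
\begin{itemize}
\item $\varphi(z)=z$ imposes nothing.
\item $\varphi(z)=1-q+qz$ says that the hidden state changes with probability at most $q$ per step.
\item $\varphi(z)=e^{\lambda(z-1)}$ says that between decisions the hidden state is a continuous-time jump process with total rate at most $\lambda$. Its generator is then $\lambda(Q_a-I)$.
\end{itemize}

We next describe what importance sampling can reach. For $j\in\N^k$, put $|j|=j_1+\dots+j_k$. \emph{Continuation $j$} takes over at time $k+1$. It plays $A_k$ for $j_k$ steps, then $A_{k-1}$ for $j_{k-1}$ steps, and so on down to $A_1$. It then runs $\bar\pi$ for $T$ steps from an empty history. Denote its action probabilities by $\bar\pi^j_t$, let $Y_j$ be the return computed from steps $k+|j|+1,\dots,k+|j|+T$, and set
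\[
\rho_j=\prod_{t=k+1}^{k+|j|+T}\frac{\bar\pi^j_t(A_t\mid H_t)}{\pi_t(A_t\mid H_t)},\qquad \theta_j=\E[\rho_jY_j].
\]

\begin{assumption}\label{as:pos}
For each $j$ and $k<t\le k+|j|+T$, almost surely under continuation $j$, $\bar\pi^j_t(a\mid H_t)>0$ implies $\pi_t(a\mid H_t)>0$.
\end{assumption}

The number $\theta_j$ is determined by the observed law of the first $k+|j|+T$ steps. We call $V$ \emph{identified} in a model if it is determined by the observed law of an episode of unlimited length.

\begin{lemma}\label{lem:is}
Under Assumptions \ref{as:behavior} and \ref{as:pos}, $\theta_j=\E\big[(P_{A_k}^{j_k}\cdots P_{A_1}^{j_1}v)(X_{k+1})\big]$.
\end{lemma}

The target is the same expression at $j=(-1,\dots,-1)$.

\begin{proposition}\label{prop:undo}
Let Assumption \ref{as:behavior} hold, and let $P_a$ have a bounded inverse for each $a\in\A_0$. Then for every bounded measurable $f$,
\[
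\E\big[(P_{A_k}^{-1}\cdots P_{A_1}^{-1}f)(X_{k+1})\mid X_1\big]=f(X_1).
\]
\end{proposition}

Both are proved in Appendix \ref{app:identities}. Invertibility does not by itself give identification, because we observe only nonnegative powers of unknown operators. Indeed $e^{\lambda(Q_a-I)}$ is invertible for every $\lambda$, and identification will fail for $\lambda\ge\pi$.

\section{Confounding in a single decision}

Let $K$ be the image of the closed unit disk under $\varphi$, with its holes filled in. That is, $K$ is the complement of the unbounded component of $\mathbb{C}\setminus\varphi(\{|z|\le1\})$. For a power series $g$, let $\norm{g}_1$ be the sum of the absolute values of its coefficients. For $1\le L\le\infty$, define
\[
e_L=\inf\{\norm{F\circ\varphi}_1: F\text{ a real polynomial},\ \deg F\le L,\ F(0)=1\}.
\]
These numbers measure how much ambiguity survives a given length of follow-up.

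\begin{theorem}\label{thm:single}
Let $k=1$.
\begin{enumerate}
\item[(i)] For finite $L$ there are weights $G_0,\dots,G_{L-1}$, depending only on $\varphi$ and $L$, such that $|V-\sum_{j<L}G_j\theta_j|\le e_L$ whenever Assumptions \ref{as:behavior}--\ref{as:pos} hold.
\item[(ii)] Let $L\le\infty$, $\Gamma\in(1,\infty]$ and $\kappa=(\Gamma-1)/(\Gamma+1)$, with $\kappa=1$ if $\Gamma=\infty$. There are an evaluation policy, an expert satisfying \eqref{eq:gamma}, and a family of environments satisfying Assumption \ref{as:speed}, whose values fill $[-\kappa e_L/2,\kappa e_L/2]$. Under any given protocol, all these environments have the same observed law for the first $L+1$ steps.
\item[(iii)] If $0\notin K$, then $e_L\to0$ geometrically. If $0\in K$, then $e_L=1$ for every $L\le\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:single}. For the family in (ii), the bound \eqref{eq:gamma} alone already gives $|V|\le\kappa/2$. The dichotomy is therefore complete. If $0\notin K$, follow-up shrinks every sensitivity interval to a point. If $0\in K$, there are instances where it removes nothing from the interval.

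\begin{corollary}\label{cor:threshold}
The value is identified in the model with jump rate at most $\lambda$ if and only if $\lambda<\pi$. It is identified in the model with change probability at most $q$ if and only if $q<1/2$.
\end{corollary}

We compute $K$ for these models in Section \ref{sec:examples}. The models are nested, so identification does not require knowing how far below the threshold the speed lies. The continuous-time condition permits a hidden state that jumps in $95\%$ of decision intervals.

\section{Confounding in a handful of decisions}

Now let $k$ be arbitrary and suppose $0\notin K$. Write $\norm{F}_K=\max_K|F|$. Call a real polynomial $F$ \emph{admissible} if $F(0)=1$ and $\norm{F}_K<1$. Such polynomials exist by Lemma \ref{lem:good}. With $G(\zeta)=(1-F(\zeta))/\zeta$, we will see that $P_a^{-1}=G(P_a)\sum_{i\ge0}F(P_a)^i$. We insert this series $k$ times in Proposition \ref{prop:undo} and truncate by total order. This defines weights $W_{N,j}$ through
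\begin{equation}\label{eq:weights}
\sum_{j\in\N^k}W_{N,j}\,\zeta_1^{j_1}\cdots\zeta_k^{j_k}
=\sum_{i\in\N^k:\ |i|<N}\ \prod_{t=1}^kG(\zeta_t)F(\zeta_t)^{i_t}.
\end{equation}

\begin{theorem}\label{thm:handful}
Let Assumptions \ref{as:behavior}--\ref{as:pos} hold and let $F$ be admissible. For all $N\ge1$,
\[
\Big|V-\sum_jW_{N,j}\theta_j\Big|\le C_1N^{2k}\norm{F}_K^N,
\]
where $C_1$ depends only on $(\varphi,F,k)$. In particular, $V$ is identified.
\end{theorem}

See Appendix \ref{app:handful} for the proof.

\paragraph{Minimax rate.}
Long continuations are rare in the data, so reducing the bias increases the variance. We quantify overlap by $p\in(0,1)$.

\begin{assumption}\label{as:overlap}
The protocol is known, and $\E[\rho_j^2]\le C_0\,p^{-|j|}$ for all $j$.
\end{assumption}

Suppose the protocol gives each action probability at least $p_0$ and repeats the previous action with probability at least $p$. Then $\rho_j\le p_0^{-(k+T)}p^{-|j|}$ and $\E\rho_j=1$, so the bound holds with $C_0=p_0^{-(k+T)}$.

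Given $n$ independent episodes, let $\hat\theta_j$ be the sample mean of $\rho_jY_j$, and put $\hat V=\sum_jW_{N,j}\hat\theta_j$. This estimator fits no model of the hidden state.

Let $r=p^{-1/2}$ and $\Omega=\{|\zeta|<r\}\setminus K$. Let $h$ be the harmonic function on $\Omega$ with boundary values $0$ on $\partial K$ and $1$ on $|\zeta|=r$. Define
\[
\beta=h(0)\in(0,1).
\]
Equivalently, $\beta$ is the probability that planar Brownian motion from the origin reaches radius $p^{-1/2}$ before it hits $K$.

\begin{theorem}\label{thm:rate}
Fix $k\ge1$, $p\in(0,1)$, $C_0\ge1/(1-p)$, and $\varphi$ with $0\notin K$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are an admissible $F$ and $N=O(\log n)$ such that, whenever Assumptions \ref{as:behavior}--\ref{as:overlap} hold and $n\ge2$,
\[
\big(\E(\hat V-V)^2\big)^{1/2}\le C_2\,n^{-\beta/2+\varepsilon}.
\]
The constant $C_2$ depends only on $(\varphi,p,C_0,k,\varepsilon)$. The estimator reads $T+O(\log n)$ steps of each episode.
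\item[(ii)] For every $\Gamma>1$ there are an evaluation policy, an expert, a protocol and $c_*>0$ with the following property. For all large $n$, every estimator has mean absolute error at least $c_*n^{-\beta/2}$ in some environment for which Assumptions \ref{as:behavior}--\ref{as:overlap} hold. Only the first decision is confounded, it satisfies \eqref{eq:gamma}, and the estimator may see episodes of unlimited length.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rate}. Truncation by total order in \eqref{eq:weights} is what keeps $k$ out of the exponent.

\paragraph{Finitely many hidden states.}
The hard instances above have infinitely many hidden states. With a bounded number, we can dispense with Assumption \ref{as:speed}.

\begin{theorem}\label{thm:finite}
Consider environments with at most $d$ hidden states in which all eigenvalues of $P_a$, $a\in\A_0$, have modulus at least $\eta>0$. Put $D=2d|\A_0|$. Under Assumptions \ref{as:behavior} and \ref{as:pos}, the observed law of the first $kD+T$ steps determines $V$. Under Assumption \ref{as:overlap} as well, some estimator has root mean squared error at most $C_3n^{-1/2}$, where $C_3$ depends only on $(D,\eta,k,p,C_0)$.
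\end{theorem}

See Appendix \ref{app:finite}. This covers finite continuous-time chains with any rate bound $\lambda$, taking $\eta=e^{-2\lambda}$. The constant does not deteriorate when hidden states become hard to tell apart.

\section{Confounding in almost all decisions}

We now replace Assumption \ref{as:behavior} by a design with no two consecutive unconfounded decisions.

\begin{assumption}\label{as:periodic}
Time is divided into blocks of $m\ge2$ steps. An expert takes the first $m-1$ actions of each block from $\A_0$. The expert's randomized rule is the same in each block, and may depend on all hidden and observed variables since the start of that block. The last action of the block follows a protocol $\pi_t(\cdot\mid H_t)$ that gives every action positive probability.
\end{assumption}

Here the expert intervenes again before an action can be repeated under the protocol. Nevertheless, Proposition \ref{prop:undo} gives a nonlinear equation for the unknown inverses, and that equation can be solved using observable operators.

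\begin{theorem}\label{thm:periodic}
Consider the model in which Assumption \ref{as:periodic} holds and, from every hidden state, each action in $\A_0$ changes the state with probability at most $q$. If $q\le1/(10m)$, the value of every evaluation policy, at every horizon, is identified. If $q\ge\pi/m$, identification can fail.
\end{theorem}

The proof is in Appendix \ref{app:periodic}.

\section{Examples}\label{sec:examples}

\subsection{Continuous-time dynamics}

Let $\varphi(z)=e^{\lambda(z-1)}$. If $\lambda<\pi$ and $|z|\le1$, then $\varphi(z)$ is nonzero with argument $\lambda\operatorname{Im}z\in(-\pi,\pi)$. The image misses the ray $(-\infty,0]$, so $0\notin K$. If $\lambda\ge\pi$, the points $\varphi(\ii y)$ with $|y|\le\pi/\lambda$ trace a full circle about the origin, so $0\in K$. This proves the first half of Corollary \ref{cor:threshold}.

The obstruction is explicit. In the environment of Appendix \ref{app:hard}, let $c_l$ be the average of $(\ii y)^l$ over $|y|\le\pi/\lambda$. The response after $j$ steps is then proportional to $e^{-\lambda j}\sin(\pi j)/(\pi j)$. This equals one at $j=0$ and vanishes at every duration that can be observed.

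\subsection{Discrete-time dynamics}

Let $\varphi(z)=1-q+qz$. Then $K$ is the disk with center $1-q$ and radius $q$, which proves the second half of the corollary. Suppose $q<1/2$. The series $F\circ\varphi$ ranges over polynomials of degree at most $L$ that equal one at $-(1-q)/q$. The smallest coefficient norm is attained by a multiple of $z^L$, so
\[
e_L=\Big(\frac q{1-q}\Big)^L,\qquad F(\zeta)=\Big(1-\frac{\zeta}{1-q}\Big)^L .
\]
A M\"obius map takes $\Omega$ to a round annulus, on which $h$ is affine in the logarithm of the modulus. With $u_1=\operatorname{artanh}((1-2q)\sqrt p)$ and $u_2=\operatorname{artanh}\sqrt p$, this gives
\[
\beta=1-\frac{\log\tanh\frac{u_2+u_1}2}{\log\tanh\frac{u_2-u_1}2}.
\]
For $p=0.85$ and $q=0.05,\ 0.1,\ 0.25,\ 0.4$, the minimax exponent $\beta/2$ is approximately $0.46,\ 0.43,\ 0.32,\ 0.16$. For a slow hidden state, unbounded confounding thus lowers the exponent only slightly from $1/2$.

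\section{Discussion}

Unconfounded decisions carry information about the confounded ones before them. Under a speed limit on the hidden state, we have determined exactly when that information identifies the value, and the best exponent at which it can be estimated.

Like $\Gamma$, the speed limit concerns unobserved quantities and needs subject-matter support. It applies to the whole Markov state. It excludes a confounder that is redrawn at every step, and we do not claim that it holds in the simulators of \cite{NKYB}. The method needs follow-up beyond the evaluation horizon, and $C_0$ can be exponential in $T$, as in ordinary importance sampling. Our rates assume a known protocol, although identification does not. Our lower bounds use one action outside $\A_0$, whose dynamics the model leaves free. Theorem \ref{thm:periodic} concerns identification only; its best constant and the corresponding estimation rates remain open.

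\appendix

\section{Proof of basic lemmas}

The set $K$ is compact, connected, symmetric under conjugation, and contained in the closed unit disk. It has more than one point and a connected complement. By the maximum principle, $\norm{F}_K=\max_{|z|\le1}|F(\varphi(z))|$ for every polynomial $F$.

\begin{lemma}\label{lem:norms}
Let $F$ be a nonzero real polynomial. Then $\norm{F}_K\le\norm{F\circ\varphi}_1$, and there is $C_F$, depending only on $F$ and $\varphi$, with
\[
\norm{F^i\circ\varphi}_1\le C_F(i+1)\norm{F}_K^i\qquad(i\ge0).
\]
Under Assumption \ref{as:speed}, $\norm{F(P_a)}\le\norm{F\circ\varphi}_1$ for $a\in\A_0$.
\end{lemma}

\begin{proof}
The first claim follows from the preceding formula for $\norm{F}_K$. The last holds because $F(P_a)=(F\circ\varphi)(Q_a)$ and $\norm{Q_a^l}=1$.

Put $g=(F\circ\varphi)^i$. Since $\varphi$ has finite mean, $g'$ is continuous on the closed unit disk. By Cauchy--Schwarz and Parseval,
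\[
\norm{g}_1\le|g(0)|+\Big(\sum_{l\ge1}l^{-2}\Big)^{1/2}\Big(\sum_{l\ge1}l^2g_l^2\Big)^{1/2}\le\sup|g|+2\sup|g'|,
\]
with suprema over that disk. Now $\sup|g|=\norm{F}_K^i$, $\sup|g'|\le i\norm{F}_K^{i-1}\sup|(F\circ\varphi)'|$, and $\norm{F}_K>0$.
\end{proof}

For the rest of this section suppose $0\notin K$. The domain $\Omega$ is regular for the Dirichlet problem, because no component of its complement is a point. Hence $h$ exists and is continuous up to the boundary, and $0<h<1$ on $\Omega$. We use two standard facts \cite[Chapter 4]{Ransford}.

\begin{enumerate}
\item[(a)] Let $\omega$ be the harmonic measure of $\Omega$ at $0$. For each polynomial $F$, $\log|F(0)|\le\int\log|F|\,d\omega$. The restriction of $\omega$ to $|\zeta|=r$ has mass $\beta$. By domain monotonicity it is at most the uniform probability measure on that circle.
\item[(b)] Extended by zero on $K$, the function $h$ is continuous and subharmonic on $|\zeta|<r$. The Poisson--Jensen formula gives a finite, nonzero, positive measure $\nu$ on $K$ with
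\[
h(\zeta)=1+\int\log|b_\xi(\zeta)|\,d\nu(\xi),\qquad b_\xi(\zeta)=\frac{r(\zeta-\xi)}{r^2-\bar\xi\zeta}.
\]
\end{enumerate}

Write $\norm{F}_r=\max_{|\zeta|\le r}|F(\zeta)|$. For analytic $F$ with $F(0)=1$ and $\norm{F}_K<1$, define
\[
\beta_F=\frac{\log(1/\norm{F}_K)}{\log(1/\norm{F}_K)+\log\norm{F}_r}.
\]

\begin{lemma}\label{lem:good}
For every $\beta'<\beta$ there is an admissible $F$ with $\beta_F>\beta'$.
\end{lemma}

\begin{proof}
Let $|\nu|$ be the mass of $\nu$. Choose points $\xi_{s,1},\dots,\xi_{s,s}\in K$ whose empirical measures converge weakly to $\nu/|\nu|$ as $s\to\infty$, and put $B_s=\prod_ib_{\xi_{s,i}}$. The function $\log|b_\xi(\zeta)|$ is jointly continuous on $K\times\Omega$. Therefore $(|\nu|/s)\log|B_s|\to h-1$ uniformly on compact subsets of $\Omega$.

For $0<\varepsilon<1$, the compact set $\{h\le\varepsilon\}$ contains $K$, and its boundary lies in the compact subset $\{h=\varepsilon\}$ of $\Omega$. Applying the maximum principle there and letting $\varepsilon\downarrow0$ gives $\limsup(|\nu|/s)\log\norm{B_s}_K\le-1$. Also $\norm{B_s}_r=1$. Thus $F_s=B_s/B_s(0)$ satisfies
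\[
\limsup\frac{|\nu|}s\log\norm{F_s}_K\le-\beta,\qquad \frac{|\nu|}s\log\norm{F_s}_r\to1-\beta .
\]
For large $s$ we have $\norm{F_s}_K<1$ and $\beta_{F_s}>\beta'$.

The function $F_s(\zeta)\overline{F_s(\bar\zeta)}$ has real coefficients. Its two norms are at most the squares of those of $F_s$, so its exponent is no smaller. It is analytic on $|\zeta|<r^2$, so its Taylor polynomials converge uniformly on $|\zeta|\le r$. One of sufficiently high degree is the required $F$.
\end{proof}

For a bounded real sequence $c=(c_l)_{l\ge0}$, define
\begin{equation}\label{eq:fc}
f_c(j)=\sum_lc_l\,[z^l]\varphi(z)^j ,
\end{equation}
where $[z^l]$ extracts a coefficient. In particular $f_c(0)=c_0$.

\begin{lemma}\label{lem:dual}
For each $\delta>0$ there is $c$ with $\sup_l|c_l|\le1$, $c_0\ge\delta^\beta/2-\delta$, and $\sum_{j\ge1}p^jf_c(j)^2\le\delta^2$.
\end{lemma}

\begin{proof}
For a real polynomial $F=\sum_jF_j\zeta^j$, let $\norm{F}_{2,r}^2=\sum_jF_j^2r^{2j}$. This is the mean of $|F|^2$ on $|\zeta|=r$. By (a) and Jensen's inequality on that circle,
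\[
\log|F(0)|\le(1-\beta)\log\norm{F}_K+\frac\beta2\log\big(\norm{F}_{2,r}^2/\beta\big).
\]
Since $\beta^{-\beta/2}\le2$ and $x^{1-\beta}y^\beta\le x+y$ for $x,y\ge0$, Lemma \ref{lem:norms} gives
\[
\tfrac12\delta^\beta|F(0)|\le\norm{F\circ\varphi}_1+\delta\norm{F}_{2,r}.
\]
Embed the real polynomials in $\ell^1\oplus\ell^2$, with the sum norm, by $F\mapsto(F\circ\varphi,(\delta r^jF_j)_j)$. On the image, the functional $\frac12\delta^\beta F(0)$ has norm at most one. By the Hahn--Banach theorem there are $c$ and $y$ in the unit balls of $\ell^\infty$ and $\ell^2$ with
\[
\tfrac12\delta^\beta F(0)=\sum_lc_l\,[z^l](F\circ\varphi)+\delta\sum_jy_jr^jF_j\qquad\text{for all }F.
\]
Taking $F=1$ gives $c_0=\delta^\beta/2-\delta y_0$. Taking $F=\zeta^j$ with $j\ge1$ gives $f_c(j)=-\delta y_jr^j$, so $p^jf_c(j)^2=\delta^2y_j^2$.
\end{proof}

\section{Proof of key identities}\label{app:identities}

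\subsection{Proof of Lemma \ref{lem:is}}

Consider all variables, hidden and observed, in the first $k+|j|+T$ steps. Their logged law and their law under continuation $j$ differ only in the action probabilities after time $k$. By Assumptions \ref{as:behavior} and \ref{as:pos}, $\rho_j$ is the density of the second law with respect to the first. So $\theta_j$ is the mean of $Y_j$ under the continuation.

Condition on the first $k$ steps and on $X_{k+1}$. The next $|j|$ actions are then fixed. The hidden state at which $\bar\pi$ starts is drawn from the kernel $P_{A_k}^{j_k}\cdots P_{A_1}^{j_1}$ at $X_{k+1}$, and the expected return from that state is given by $v$. \qed

\subsection{Proof of Proposition \ref{prop:undo}}

Let $\mathcal F_t$ be generated by all variables up to and including $A_t$. Put $g_0=f$ and $g_t=P_{A_t}^{-1}g_{t-1}$. The function $g_t$ is determined by $A_{1:t}$. Given $\mathcal F_t$, the state $X_{t+1}$ is drawn from $P_{A_t}$ at $X_t$, however $A_t$ was chosen. Hence
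\[
\E[g_t(X_{t+1})\mid\mathcal F_t]=(P_{A_t}g_t)(X_t)=g_{t-1}(X_t).
\]
Apply this for $t=k,\dots,1$. \qed

\subsection{Proof of Theorem \ref{thm:handful}}\label{app:handful}

Let $\alpha=\norm{F}_K<1$. By Lemma \ref{lem:norms}, $\norm{(GF^i)(P_a)}\le C(i+1)\alpha^i$ for a constant $C$ depending only on $F$ and $\varphi$, and $F(P_a)^i\to0$. Since $P_aG(P_a)=I-F(P_a)$, the absolutely convergent series $\sum_i(GF^i)(P_a)$ is a two-sided inverse of $P_a$. Proposition \ref{prop:undo} now gives
\[
V=\sum_{i\in\N^k}\E\Big[\big((GF^{i_k})(P_{A_k})\cdots(GF^{i_1})(P_{A_1})\,v\big)(X_{k+1})\Big].
\]
Expand each polynomial, keeping the order of the factors. By Lemma \ref{lem:is} and \eqref{eq:weights}, the terms with $|i|<N$ sum to $\sum_jW_{N,j}\theta_j$. There are at most $(s+1)^k$ indices with $|i|=s$, and each contributes at most $C^k(s+1)^k\alpha^s$ in absolute value. The remainder is therefore at most
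\[
C^k\sum_{s\ge N}(s+1)^{2k}\alpha^s\le C_1N^{2k}\alpha^N .
\]
\qed

\section{Proof of thresholds and rates}

\subsection{A hard family}\label{app:hard}

For a real sequence $c$ with $\sup_l|c_l|\le1$, define an environment $\mathcal E_c$ as follows. The hidden states are the pairs $(u,l)\in\{-1,1\}\times\N$ and an absorbing state with zero reward. Observations are constant. There are three actions, and $\A_0=\{0,1\}$.
\begin{itemize}
\item Action $0$ increases $l$ by an independent amount with generating function $\varphi$, and pays $0$.
\item Action $1$ leaves the state unchanged and pays $0$.
\item Action $2$ pays a reward in $\{-1,1\}$ with mean $uc_l$, and moves to the absorbing state.
\end{itemize}
Assumption \ref{as:speed} holds with $Q_0$ the shift $l\mapsto l+1$ and $Q_1=I$.

The initial state is $(U,0)$. We specify the law of $U$ and the expert's rule jointly: $A_1$ is uniform on $\{0,1\}$, and
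\[
\E[U\mid A_1=0]=\kappa,\qquad \E[U\mid A_1=1]=0 .
\]
The largest odds ratio in \eqref{eq:gamma} is $(1+\kappa)/(1-\kappa)=\Gamma$. If $k>1$, the expert repeats $A_1$ through step $k$. The evaluation policy plays $1$ and then $2$, with $Y=R_2$. Its value is
\begin{equation}\label{eq:value}
V=c_0\,\E U=\kappa c_0/2 .
\end{equation}

Fix any protocol. Before the first use of action $2$, only actions are informative. Their law does not depend on $c$, and given $A_1$ they are independent of $U$ and of the increments. Let $J$ be the number of uses of action $0$ before the first use of action $2$. Given the actions so far, the reward at that first use has mean
\begin{equation}\label{eq:mean}
\kappa\,\mathbf 1\{A_1=0\}\,f_c(J).
\end{equation}
Given this reward, the rest of the record does not depend on $c$. Since $A_1=0$ forces $J\ge1$, the observed law depends on $c$ only through $f_c(1),f_c(2),\dots$

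\subsection{Proof of Theorem \ref{thm:single}}\label{app:single}

(i) For finite $L$ the infimum defining $e_L$ is attained, say at $F$. Let $G(\zeta)=(1-F(\zeta))/\zeta=\sum_{j<L}G_j\zeta^j$. By Lemma \ref{lem:is}, $\theta_j=\E[(P_{A_1}^{j+1}v)(X_1)]$. Hence
\[
V-\sum_jG_j\theta_j=\E[(F(P_{A_1})v)(X_1)],
\]
which is at most $e_L$ in absolute value by Lemma \ref{lem:norms}.

(ii) On the subspace $\{F\circ\varphi:\deg F\le L\}$ of $\ell^1$, the functional $F\circ\varphi\mapsto e_LF(0)$ is well defined and has norm at most one. A Hahn--Banach extension is a sequence $c$ with $\sup_l|c_l|\le1$, $c_0=e_L$, and $f_c(j)=0$ for all integers $1\le j\le L$. Consider $\mathcal E_{\sigma c}$ for $\sigma\in[-1,1]$. If action $2$ is first used within $L+1$ steps, then $J\le L$ and \eqref{eq:mean} vanishes. The observed law of these steps is thus the same for all $\sigma$. By \eqref{eq:value}, the values fill the stated interval.

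(iii) If $0\in K$, then $\norm{F\circ\varphi}_1\ge\norm{F}_K\ge|F(0)|=1$, with equality for $F=1$. If $0\notin K$, take an admissible $F$ and let $i=\lfloor L/\deg F\rfloor$. Lemma \ref{lem:norms} gives $e_L\le C_F(i+1)\norm{F}_K^i$. \qed

\medskip
We also verify the comparison made after the theorem. Given $A_1=1$, the potential return of the evaluation policy is uniform on $\{-1,1\}$. Under \eqref{eq:gamma}, its odds of being $1$ given $A_1=0$ must lie in $[1/\Gamma,\Gamma]$. Its mean given $A_1=0$ then lies in $[-\kappa,\kappa]$, so $|V|\le\kappa/2$.

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

(i) Choose an admissible $F$ with $\beta_F>\beta-\varepsilon$. Put $\alpha=\norm{F}_K$ and $\Lambda=\norm{F}_r\ge1$. Below, $C$ denotes constants depending only on $(\varphi,F,p,C_0,k)$.

The polynomial $GF^i$ has fewer than $C(i+1)$ coefficients, and $\norm{GF^i}_r\le C\Lambda^i$. By Cauchy's estimates, $\sum_l|[\zeta^l]GF^i|\,r^l\le C(i+1)\Lambda^i$. Summing products of these bounds in \eqref{eq:weights} gives
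\[
\sum_j|W_{N,j}|\,r^{|j|}\le CN^{2k}\Lambda^N .
\]
By Assumption \ref{as:overlap}, $\hat\theta_j$ has standard deviation at most $(C_0/n)^{1/2}r^{|j|}$. Minkowski's inequality and Theorem \ref{thm:handful} yield
\[
\big(\E(\hat V-V)^2\big)^{1/2}\le CN^{2k}\big(\alpha^N+\Lambda^Nn^{-1/2}\big).
\]
Take $N=\lceil\log n/(2\log(\Lambda/\alpha))\rceil$. Then $\alpha^N\le n^{-\beta_F/2}$ and $\Lambda^Nn^{-1/2}\le(\Lambda/\alpha)\alpha^N$. The error is at most $C(\log n)^{2k}n^{-\beta_F/2}$, which proves the bound. The weights vanish unless $|j|\le(N+k)\deg F$, which gives the claim about episode length.

(ii) Use the hard family with the following protocol. After step $k$, draw $J'$ independently with $\Pr(J'=i)=(1-p)p^i$ for $i\ge0$. Repeat $A_1$ for $J'$ steps, play $1$ once, and then play $2$ forever. The conditional law of each action depends only on the previous actions, so Assumption \ref{as:behavior} holds. Continuation $j$ is followed exactly when $J'=|j|$. Thus $\E\rho_j^2=p^{-|j|}/(1-p)$, and Assumptions \ref{as:pos} and \ref{as:overlap} hold.

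Let $\delta^2=p^k/(4n)$ and take $c$ from Lemma \ref{lem:dual}. We compare $\mathcal E_c$ with $\mathcal E_0$, the environment of the zero sequence. A sign with mean $x$ has $\chi^2$-divergence $x^2$ from a uniform sign. By \eqref{eq:mean}, the Kullback--Leibler divergence between the laws of one episode is therefore at most
\[
\frac{\kappa^2}2\sum_{i\ge0}(1-p)p^if_c(k+i)^2\le p^{-k}\delta^2=\frac1{4n}.
\]
By Pinsker's inequality, the laws of $n$ episodes are within total variation $1/2$. Since $\beta<1$, for large $n$ we have $c_0\ge\delta^\beta/4$. The two values then differ by $\Delta\ge\kappa\delta^\beta/8$.

For any estimate, the two absolute errors sum to at least $\Delta$. Integrate this against the minimum of the two laws, which has mass at least $1/2$. One of the two risks is at least $\Delta/4\ge c_*n^{-\beta/2}$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

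Take two environments in the class, each with its own expert. Denote their moments by $\theta,\theta'$ and their values by $V,V'$. Let $F(\zeta)=\prod_\xi(1-\zeta/\xi)$, where $\xi$ runs with algebraic multiplicity over the eigenvalues of all $P_a$, $a\in\A_0$, in both environments. Then $\deg F\le D$, and $G=(1-F)/\zeta$ has $\norm{G}_1\le(1+1/\eta)^D$.

By the Cayley--Hamilton theorem, $G(P_a)=P_a^{-1}$ in both environments. Lemma \ref{lem:is} and Proposition \ref{prop:undo} give
\[
V=\sum_{j\in\mathcal J}G_{j_1}\cdots G_{j_k}\theta_j,\qquad \mathcal J=\{0,\dots,D-1\}^k,
\]
and the same formula holds for $V'$ and $\theta'$. Hence
\begin{equation}\label{eq:lip}
|V-V'|\le(1+1/\eta)^{kD}\max_{j\in\mathcal J}|\theta_j-\theta'_j| .
\end{equation}
These moments involve only the first $kD+T$ steps, which proves identification.

For estimation, fix a countable list of environment--expert pairs whose vectors $(\theta_j)_{j\in\mathcal J}$ are dense among those of the class. Select the first pair whose maximum-norm distance to $\hat\theta$ is within $1/n$ of the infimum, and report its value. Its moments are within $2\max_j|\hat\theta_j-\theta_j|+1/n$ of the true ones. Finally,
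\[
\E\max_{j\in\mathcal J}|\hat\theta_j-\theta_j|^2\le D^kC_0p^{-kD}/n,
\]
so \eqref{eq:lip} completes the proof. \qed

\section{Proof of Theorem \ref{thm:periodic}}\label{app:periodic}

\paragraph{The observable algebra.}
For $w\in\A_0^{m-1}$, $b\in\A$, and a bounded measurable function $\psi$ of an observation and a reward, define
\begin{align*}
(Z_wf)(x)&=\E[\mathbf 1\{A_{1:m-1}=w\}f(X_m)\mid X_1=x],\\
(P_b^\psi f)(x)&=\iint\psi(s,y)f(x')\,O(ds\mid x)\,P(dy,dx'\mid x,b).
\end{align*}
Thus $P_b^1=P_b$. Since the expert uses the same rule in each block, $\mu Z_{w^1}P_{b_1}^{\psi_1}\cdots Z_{w^l}P_{b_l}^{\psi_l}\mathbf 1$ equals
\[
\E\prod_{i=1}^l\mathbf 1\{A_{(i-1)m+1:im-1}=w^i\}\,\frac{\mathbf 1\{A_{im}=b_i\}}{\pi_{im}(b_i\mid H_{im})}\,\psi_i(S_{im},R_{im}),
\]
which is determined by the observed law.

Take two environment--expert pairs in the model with the same observed law. Regard them as one system on the disjoint union of their state spaces, with two initial laws $\mu$ and $\mu'$. Let $\mathfrak B$ be the norm-closed algebra generated by $I$ and all the operators $Z_wP_b^\psi$. By linearity and continuity,
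\[
\mu E\mathbf 1=\mu'E\mathbf 1\qquad\text{for all }E\in\mathfrak B .
\]
It suffices to prove that every $P_b^\psi$ lies in $\mathfrak B$. Indeed, the numbers $\mu P_{b_1}^{\psi_1}\cdots P_{b_T}^{\psi_T}\mathbf 1$ determine the law of $(S_{1:T},R_{1:T})$ under each fixed action sequence $b_{1:T}$. Summing the expectation of $Y\prod_t\bar\pi_t(b_t\mid H_t)$ under these laws over $b_{1:T}$ gives $V$.

\paragraph{An equation for the inverse.}
Let $\varepsilon=1/(5m)$. A Markov kernel that changes the state with probability at most $q$ is within $2q$ of $I$. So for $a\in\A_0$,
\[
\norm{P_a-I}\le\varepsilon,\qquad \norm{P_a^{-1}-I}\le\varepsilon/(1-\varepsilon).
\]
Put $M=\sum_wZ_w$ and $B_a=MP_a\in\mathfrak B$. By a union bound over a block, $M$ and $B_a$ are within $1/5$ of $I$. Both are therefore invertible, and the Neumann series shows $B_a^{-1}\in\mathfrak B$. Fix $o\in\A_0$. Then
\[
J_a:=B_a^{-1}B_o=P_a^{-1}P_o\in\mathfrak B,\qquad J_o=I .
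\]
For a bounded operator $E$, define
\[
\Phi(E)=\sum_wZ_wP_o\,(J_oE)(J_{w_{m-1}}E)\cdots(J_{w_1}E),\qquad \Psi(E)=E-\frac{\Phi(E)-I}m .
\]
Both maps send $\mathfrak B$ into itself. At $E_*=P_o^{-1}$, Proposition \ref{prop:undo} with $k=m-1$, applied from each initial state, gives
\[
\Phi(E_*)=\sum_wZ_wP_{w_{m-1}}^{-1}\cdots P_{w_1}^{-1}=I .
\]

\paragraph{Solving the equation inside $\mathfrak B$.}
Let $E=E_*+\Delta$ with $\norm{\Delta}\le\varepsilon/(1-\varepsilon)$. The quantity $[B]=1+\norm{B-I}$ is submultiplicative. Since $J_aE=P_a^{-1}(I+P_o\Delta)$, each of $[J_a]$, $[J_aE]$ and $[J_aE_*]$ is at most $(1-\varepsilon)^{-2}$.

For each $w$, telescope the difference between the $m$-fold products at $E$ and at $E_*$. This gives $m$ terms of the form $B'\Delta B''$, where $B'$ and $B''$ together contain $m$ factors of the three types just listed. For each term,
\[
\norm{B'\Delta B''-\Delta}\le([B'][B'']-1)\norm{\Delta}\le\big((1-\varepsilon)^{-2m}-1\big)\norm{\Delta}\le\tfrac9{16}\norm{\Delta},
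\]
because $(1-\varepsilon)^m\ge4/5$. Therefore
\[
\frac{\Phi(E)-I}m=B_o\Delta+\sum_wZ_wP_o\,\Xi_w,\qquad\text{where }\norm{\Xi_w}\le\tfrac9{16}\norm{\Delta}.
\]
The kernels $Z_wP_o$ are nonnegative and sum to a Markov kernel, so the last sum has norm at most $\max_w\norm{\Xi_w}$. It follows that
\[
\norm{\Psi(E)-E_*}\le\big(\tfrac15+\tfrac9{16}\big)\norm{\Delta}=\tfrac{61}{80}\norm{E-E_*}.
\]
The operator $I$ lies within $\varepsilon/(1-\varepsilon)$ of $E_*$. Its iterates under $\Psi$ belong to $\mathfrak B$ and converge to $E_*$, so $E_*\in\mathfrak B$.

Since $\norm{E_*-I}<1$, we get $P_o=E_*^{-1}\in\mathfrak B$, and then $M^{-1}=P_oB_o^{-1}\in\mathfrak B$. Finally,
\[
P_b^\psi=M^{-1}\sum_wZ_wP_b^\psi\in\mathfrak B ,
\]
which proves identification.

\paragraph{Failure at $q\ge\pi/m$.}
Use the environment of Appendix \ref{app:hard} with only the actions $0$ and $2$. Take $U=1$, $\A_0=\{0\}$, and $\varphi(z)=e^{\lambda(z-1)}$ with $\lambda=\pi/m$. Action $0$ changes the state with probability at most $1-e^{-\lambda}\le\pi/m$. Let $c_l=\operatorname{Im}(e^{\ii\pi/m}\,\ii^l)$. By \eqref{eq:fc},
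\[
f_c(j)=\operatorname{Im}\big(e^{\ii\pi/m}\varphi(\ii)^j\big)=e^{-\lambda j}\sin\frac{\pi(j+1)}m .
\]
Action $2$ can first be used only at a multiple of $m$, so $m$ divides $J+1$ and $f_c(J)=0$. Thus $\mathcal E_c$ and $\mathcal E_{-c}$ have the same observed law. The policy that plays $2$ immediately has value $\sin(\pi/m)\ne0$ in the first and $-\sin(\pi/m)$ in the second. \qed

\end{document}
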